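# When is the constraint-specific path least favorable? A classification of constraints in infinite-dimensional models

Claude

*Autonomous unpublished manuscript*

## Abstract

There are two general ways to move a function-valued estimate until a constraint holds. The constraint-specific path of Nabi, Hejazi, van der Laan and Benkeser minimizes risk at every level of the constraint. The universal least favorable submodel of targeted learning follows the efficient influence function at every point. Nabi et al. asked when the two agree.

We give a necessary and sufficient condition for any finite number of smooth constraints in an infinite-dimensional model. Agreement is equivalent to exact one-step targeting, and also to insensitivity to a misspecified constraint level. For a single constraint we solve the condition locally, and the three standard risks give three different answers. Under mean squared error, every constraint can be written so that the paths agree. Under cross-entropy, only an explicit list can, and it excludes the average treatment effect, the natural direct effect and equalized risk among cases. Under log-likelihood, the solutions with curvature of finite rank are described by conformal maps. They are the mean restrictions obtained after transforming the data by a Loewner map of a slit half-plane.

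## 1 Introduction

Many statistical procedures adjust an estimated function until some functional of it takes a required value. A regression is adjusted to remove a causal effect or a disparity between groups. A density is adjusted to meet a moment restriction. A nuisance estimate is adjusted to remove plug-in bias (van der Laan and Rubin, 2006; Cai et al., 2024).

Two general recipes are available. Nabi et al. (2024) minimize a penalized risk and call the resulting curve the *constraint-specific path*; see also Nabi and Benkeser (2024). Van der Laan and Gruber (2016) follow the *universal least favorable submodel*, whose score is the efficient influence function at each of its points. The first curve is optimal at its destination, and the second is optimal in each infinitesimal step. Nabi et al. leave open when they coincide, and how this geometry bears on closed forms and on stability under misspecification.

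Versions of this question are classical. Cox and Reid (1987) discuss models in which the constrained maximum likelihood estimate of a nuisance parameter does not depend on the value assigned to the parameter of interest. The standard example is a canonical parameter of an exponential family (Barndorff-Nielsen, 1978). Information geometry explains it through the Pythagorean identity (Amari and Nagaoka, 2000). For squared distance, the corresponding fact is the Gauss lemma on parallel hypersurfaces.

In machine learning the question arises as exact implicit regularization. Mirror descent reaches the Bregman projection when the constraints are linear in the canonical parameter (Gunasekar et al., 2018). In targeted learning, it is understood that a fixed fluctuation is generally not universal (see, for example, Wei, 2026). These works give sufficient conditions and examples. We know of no earlier determination of all the constraints for which the two paths agree.

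This paper makes three contributions.

(i) *A general criterion.* We prove that agreement is equivalent to four statistical properties (Theorem 1). We then characterize, through their curvature, the constraint sets that admit a formulation with these properties (Theorem 2).

(ii) *A classification for log-likelihood.* Among constraints with curvature of finite rank, the solutions are exactly those generated by Loewner evolution (Theorem 3). This covers all smooth functions of finitely many bounded moments, and all smooth constraints on a finite sample space.

(iii) *A classification for cross-entropy.* With no restriction on rank, we list all solutions with a nondegenerate gradient (Theorem 4). None of the three main examples of Nabi et al. is among them.

The differential system that appears in (ii) is due to Gibbons and Tsarev (1996, 1999), who met it in the theory of long waves and related it to slit domains. Our contribution is to show that the statistical problem is equivalent to it.

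## 2 Statistical estimation problem

***Functional parameter and risk.*** Let $\nu$ be a Borel probability measure on a Euclidean space. All functions lie in $L^\infty(\nu)$, and "near", "open" and "smooth" refer to that norm. We treat the three risks used by Nabi et al.

| Risk | Parameter $\psi$ | Loss | $v(\psi)$ | $\Sigma_\psi f$ |
|---|---|---|---|---|
| Mean squared error | mean of $Y$ given $Z\sim\nu$ | $(y-\psi)^2/2$ | $1$ | $f$ |
| Log-likelihood | density of $O$ with respect to $\nu$ | $-\log\psi$ | $\psi$ | $\psi(f-\mathbb E_\psi f)$ |
| Cross-entropy | probability that $Y=1$ given $Z\sim\nu$ | $-y\log\psi-(1-y)\log(1-\psi)$ | $\psi(1-\psi)$ | $\psi(1-\psi)f$ |

In each case $v(\psi)$ is positive and bounded away from zero. A gradient $f$ acts on a direction $k$ by $(f,k)=\int fk\,d\nu$. For densities, directions integrate to zero, and gradients are defined up to a constant and centered under the current density.

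The covariance operator $\Sigma_\psi$ maps gradients bijectively onto directions, and $(\Sigma_\psi^{-1}k,l)=\int kl/v(\psi)\,d\nu$. When the truth is $\psi_0$, the risk $R_{\psi_0}$ has gradient
$$D_R(\psi)=\Sigma_\psi^{-1}(\psi-\psi_0).\tag{1}$$

***Constraint-specific path.*** Let $\Theta=(\Theta_1,\dots,\Theta_J)$ have gradients $D_j(\psi)$ and feasible set $\mathcal F=\{\Theta=0\}$. Weights that enter $\Theta$, such as a propensity score, are held fixed. Put
$$V_j=\Sigma_\psi D_j,\qquad V_\lambda=\sum_j\lambda_jV_j,\qquad \mathcal V=\operatorname{span}\{V_1,\dots,V_J\}.$$
By (1), the first-order condition for minimizing $R_{\psi_0}+\lambda^\top\Theta$ is
$$\psi_0=\psi_\lambda+V_\lambda(\psi_\lambda).\tag{2}$$
The constraint-specific path is the branch of solutions through $\psi_0$.

***Universal least favorable submodel.*** A curve with velocity $V_j$ has score $D_j(Z)\{Y-\psi(Z)\}$, or $D_j(O)$ for densities. This is the efficient influence function of $\Theta_j$. We therefore call a $J$-dimensional submodel *universal least favorable* if it is everywhere tangent to $\mathcal V$. For $J=1$ it is the solution of $\dot\psi=V(\psi)$. For $J>1$ it need not exist.

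***Alignment.*** We call $\Theta$ *aligned* if, for every $\psi_0$, the constraint-specific path is a universal least favorable submodel near $\lambda=0$.

The constrained learning problem depends only on $\mathcal F$, which can be defined by many different functionals. We call $\mathcal F$ *alignable* if, near each of its points, it is the zero set of some aligned functional.

## 3 Methods

### 3.1 Assumptions

Every constraint functional below is defined on an open set and satisfies two conditions.

**(A1)** The maps $\psi\mapsto D_j(\psi)\in L^\infty(\nu)$ are infinitely differentiable.

**(A2)** The gradients $D_1(\psi),\dots,D_J(\psi)$ are linearly independent.

These make the constrained parameter well defined locally. Proofs are in the Supplementary Materials.

**Lemma 1.** *Let $q_0\in\mathcal F$. For $(\psi,c)$ near $(q_0,0)$, there is a unique $(q,t)$ near $(q_0,0)$ with $\psi=q+V_t(q)$ and $\Theta(q)=c$. It depends smoothly on $(\psi,c)$. The point $q$, denoted $\Pi_c(\psi)$, is the unique minimizer of $R_\psi$ on $\{\Theta=c\}$ within a fixed ball around $q_0$.*

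### 3.2 Statistical meaning of alignment

**Theorem 1.** *Let $q_0\in\mathcal F$. The following statements, each understood near $q_0$, are equivalent.*

*(i) $\Theta$ is aligned.*

*(ii) For every $\psi$, the linear fluctuation $\{\psi+V_\epsilon(\psi)\}$ is a universal least favorable submodel.*

*(iii) For all $\psi$ and $\psi_0$, the minimizer $\psi'$ of $R_{\psi_0}$ over that fluctuation solves the efficient score equations $(D_j(\psi'),\psi_0-\psi')=0$.*

*(iv) $\Pi_c\circ\Pi_{c'}=\Pi_c$ for all levels $c$ and $c'$.*

*(v) $d\Pi_0(V_j)=0$ at every $\psi$, for every $j$.*

Statement (ii) gives the path in closed form, and (iii) says that one targeting step suffices. By (iv), imposing the constraint at a wrong level can be corrected without returning to the original fit.

For a feature $\beta$ of the constrained fit, $d\beta(V_j)$ is the covariance of the efficient influence functions of $\beta$ and $\Theta_j$. So (v) says that these are uncorrelated even when the constraint is false.

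For $J=1$, the theorem also decides whether targeting can replace constrained optimization. Follow the least favorable submodel from $\psi_0$ until it meets $\mathcal F$. If the endpoint always equals $\Pi_0(\psi_0)$, then (v) holds. Hence, when $\mathcal F$ is not alignable, this procedure has strictly suboptimal risk on a nonempty open set of $\psi_0$, however the constraint is written.

### 3.3 Characterizing alignable constraints

Fix $q\in\mathcal F$ and let $\langle f,g\rangle=(f,\Sigma_qg)$. Let $N$ be the space of gradients orthogonal to $D_1(q),\dots,D_J(q)$, so that $\Sigma_qN$ is the tangent space of $\mathcal F$. Define operators on $N$ by
$$\langle B_jf,g\rangle=\big(g,\,dV_j(\Sigma_qf)\big),\qquad \langle\Gamma_tf,g\rangle=\big(g,\,\Sigma_{q+V_t(q)}f\big),$$
and put $B_t=\sum_jt_jB_j$. The $B_j$ measure the curvature of $\mathcal F$ in the canonical parameter. The operator $\Gamma_t$ records how covariances change when the constraint is violated.

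**Theorem 2.** *$\mathcal F$ is alignable if and only if $B_j(I+B_t)^{-1}\Gamma_t$ is symmetric for every $q\in\mathcal F$, every $j$ and all small $t$.*

For $J=1$ we drop the index. Let $T_bf$ and $Kf$ be the orthogonal projections onto $N$ of $bf$ and $dD(\Sigma_qf)$. Thus $K$ is the Hessian of $\Theta$ restricted to the tangent space, and the product rule gives $B=K+T_{v'(q)D}$.

**Corollary 1.** *Let $J=1$.*

*(a) Under mean squared error, $\mathcal F$ is always alignable.*

*(b) Under log-likelihood, $\mathcal F$ is alignable if and only if $K$ commutes with $T_D$ at every $q\in\mathcal F$.*

*(c) Under cross-entropy, $\mathcal F$ is alignable if and only if $B$ commutes with both $T_{b_1}$ and $T_{b_2}$ at every $q\in\mathcal F$, where $b_1=(1-2q)D$ and $b_2=q(1-q)D^2$.*

The number of conditions is the degree of the variance function $v$. We now solve them.

## 4 The classes of alignable constraints

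Throughout this section $J=1$, unless stated otherwise.

### 4.1 Log-likelihood

Let $\mathbb H$ be the upper half of the complex plane. Take $m\ge0$ disjoint simple arcs $\gamma_1,\dots,\gamma_m$ that start on the real line and otherwise lie in $\mathbb H$. For $r\in(0,\delta)^m$, let
$$g_r:\ \mathbb H\setminus\bigcup_a\gamma_a(0,r_a]\ \longrightarrow\ \mathbb H$$
be the conformal map with $g_r(w)=w+O(1/w)$ at infinity. It extends to a real increasing function on the real line, away from the base points $\gamma_a(0)$.

We call $\{g_r\}$ a *Loewner family* if Loewner's equations
$$\frac{\partial g_r(w)}{\partial r_a}=\frac{\sigma_a(r)}{g_r(w)-\mu_a(r)},\qquad a=1,\dots,m,\tag{3}$$
hold with smooth coefficients $\sigma_a>0$ and $\mu_a$. Here $\mu_a$ is the image of the tip of the $a$-th arc. The shapes of the arcs are free functional parameters of this system (Gibbons and Tsarev, 1999).

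Let $U$ be a bounded statistic and $u_0$ a real number, with $U$ not almost surely equal to $u_0$. Suppose that $u_0$ and the essential range of $U$ avoid the base points. A *Loewner constraint* is the requirement
$$\operatorname*{crit}_r\ \big\{\mathbb E_\psi\,g_r(U)-g_r(u_0)\big\}=0,\tag{4}$$
where $\operatorname{crit}$ denotes the value at a nondegenerate critical point $r(\psi)$. With no arcs, (4) is the moment restriction $\mathbb E_\psi U=u_0$.

**Theorem 3.** *Consider the log-likelihood risk, and suppose that the rank of $K$ is bounded on $\mathcal F$. Then $\mathcal F$ is alignable if and only if it coincides with a Loewner constraint near each point of a dense open subset. The number of arcs is the rank of $K$.*

The proof also constructs the aligned functional explicitly.

### 4.2 Cross-entropy

**Theorem 4.** *Consider the cross-entropy risk. Suppose that $\nu$ has no atoms and that $|D(q)|$ is bounded away from zero for each $q\in\mathcal F$. Then $\mathcal F$ is alignable if and only if one of the following holds near each point of a dense open subset.*

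*(a) For some $a\in L^\infty(\nu)$ and $c\in\mathbb R$ with $a-cq\neq0$, the integral*
$$\int\{a\operatorname{logit}q+c\log(1-q)\}\,d\nu$$
*is constant on $\mathcal F$.*

*(b) There are smooth maps $\alpha:\mathcal F\to L^\infty(\nu)$ and $t:\mathcal F\to\mathbb R$, and constants $c_1,c_2$, such that*
$$1-2q=C+tS,\qquad\int\alpha\,d\nu=c_1,\qquad t=c_2\exp\int\log\Big|\frac{q(1-q)}S\Big|\,d\nu.$$
*Here $(C,S)$ is either $(\cos\alpha,\sin\alpha)$ or $\pm(\cosh\alpha,\sinh\alpha)$, with a sign that may depend on $z$ but not on $q$.*

Family (a) contains the weighted averages of log odds and the cross-entropy to a fixed reference. In family (b), $D(q)(z)$ solves a quadratic equation that involves $z$ only through $q(z)$. These constraints therefore cannot carry a general weight function. Their simplest member is the arcsine contrast $\int\pm\arccos(1-2q)\,d\nu=c_1$.

### 4.3 Examples

#### 4.3.1 Causal effects and equalized risk

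Nabi et al. write the average treatment effect and the natural direct effect as $\int\kappa\psi\,d\nu$. They write equalized risk among cases as $\int\kappa\log\psi\,d\nu$. In each case $\kappa$ changes sign, and under strong positivity $|\kappa|$ is bounded above and away from zero.

Under mean squared error the two effects are aligned, because $V=\kappa$ does not depend on $\psi$. Under cross-entropy, no reformulation of any of the three is aligned.

**Corollary 2.** *Consider the cross-entropy risk, with $\nu$ atomless and $|\kappa|$ bounded above and away from zero. The set $\{\int\kappa\psi\,d\nu=c\}$ is not alignable near any of its points. The same holds for $\{\int\kappa\log\psi\,d\nu=c\}$ unless $\kappa$ is constant.*

#### 4.3.2 Moment restrictions on a density

Any number of linear moment restrictions is alignable under log-likelihood, since then $\Gamma_t=I+B_t$ in Theorem 2. For one restriction, the aligned functional is a function of the empirical likelihood multiplier (Owen, 2001). Nonlinear restrictions on continuous data behave differently.

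**Corollary 3.** *Consider the log-likelihood risk. Suppose that, at some $q\in\mathcal F$, $K$ is nonzero and of finite rank, and the law of $D$ is atomless with an interval as its support. Then $\mathcal F$ is not alignable.*

For example, fixing the variance of a variable with a positive density on a compact interval is not alignable.

#### 4.3.3 Additional examples

One vertical arc gives $g_r(u)=\operatorname{sign}(u)\sqrt{u^2+r}$. Constraint (4) then says that, for some $r$, the arithmetic and harmonic means of $g_r(U)$ both equal $g_r(u_0)$. A nondegenerate instance has $r<1/4$, $g_r(u_0)=1$, and $g_r(U)$ equal to $-1,\tfrac12,2$ with probabilities $\tfrac19,\tfrac49,\tfrac49$.

There are also alignable constraints of infinite rank. For $\int\kappa\psi^p\,d\nu$ and $\int\kappa\log\psi\,d\nu$ under log-likelihood, $K$ is a linear combination of $I$ and $T_D$, so Corollary 1(b) applies.

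## 5 Discussion

The two paths are always tangent, so they differ little when the initial fit nearly satisfies the constraint. This is the usual situation in targeted learning. In constrained learning the constraint is typically false by a fixed amount, and the difference persists as the sample grows. Our results determine when it vanishes, and show that this depends sharply on the loss.

The classifications are local and concern one constraint. For several constraints, and for log-likelihood constraints of infinite rank, Theorem 2 decides each case, but we have no list of all solutions. We have also held fixed the weights that enter the constraint, and have not studied procedures that update them along the path.

# Supplementary Materials

Appendix A proves the general results of Section 3. Appendix B treats log-likelihood, and Appendix C treats cross-entropy. We use two published results.

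**Frobenius theorem** (Lang, 1999, Chapter VI). Let $\omega_1,\dots,\omega_J$ be pointwise independent smooth one-forms on a Banach manifold. They locally have the same span as the differentials of $J$ functions if and only if each $d\omega_j$ vanishes on their common kernel. For one form, the condition is $\omega\wedge d\omega=0$.

**Loewner evolution** (Lawler, 2005, Chapters 3–4; Marshall and Rohde, 2005; Lind, 2005). Let $\sigma>0$ and $\mu$ be smooth real functions on a short interval $[0,\delta]$. The solution of $\dot g=\sigma/(g-\mu)$, $g_0(w)=w$, is the normalized conformal map from $\mathbb H\setminus\gamma(0,r]$ onto $\mathbb H$, for a simple arc $\gamma$ starting at $\mu(0)$. The arc has diameter $O(\sqrt\delta)$, and $|g_r(w)-w|=O(\sqrt\delta)$ uniformly in $w$.

## A Proofs of the general results

### A.1 Proof of Lemma 1

At $(q_0,0)$, the map $(q,t)\mapsto(q+V_t(q),\Theta(q))$ has derivative $(k,t)\mapsto(k+V_t,\{(D_j,k)\}_j)$. This is invertible because the matrix $(D_i,\Sigma_{q_0}D_j)$ is positive definite. The inverse function theorem gives existence, uniqueness and smoothness.

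The Hessian $dD_j$ is symmetric and bounded on $L^\infty$. It is therefore bounded on $L^1$ by duality and on $L^2$ by interpolation, locally uniformly. Near $q_0$, the Hessian of the risk is at least a positive multiple of $\|k\|_2^2$.

Hence, for small $t$, the function $R_\psi+t^\top\Theta$ is strictly convex on a fixed ball. Its stationary point $q$ is its unique minimizer there. On $\{\Theta=c\}$ it differs from $R_\psi$ by a constant. ∎

### A.2 Proof of Theorem 1

*(i) implies (ii).* Differentiating (2) gives
$$\partial_j\psi_\lambda=-(I+dV_\lambda)^{-1}V_j=-V_j+dV_\lambda(V_j)+O(|\lambda|^2),$$
with all terms evaluated at $\psi_\lambda$. By (i) this lies in $\mathcal V(\psi_\lambda)$. Letting $\lambda\to0$ along each axis shows that $dV_i(V_j)\in\mathcal V$ at every point.

So $\mathcal V$ is closed under Lie brackets and has integral manifolds. Along any curve tangent to $\mathcal V$, the vectors $V_i$ satisfy a linear differential system among themselves, so their span is constant. The integral manifolds are thus pieces of the planes $\psi+\mathcal V(\psi)$.

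*(ii) implies (i).* The fields $V_j$ are tangent to the plane $\psi_0+\mathcal V(\psi_0)$. Equation (2) can therefore be solved within that plane, and its solutions fill a neighborhood of $\psi_0$ there. By local uniqueness they form the constraint-specific path.

*(ii) is equivalent to (iii).* By (1) and convexity, a point $\psi'$ of the fluctuation is the minimizer exactly when $(\Sigma_{\psi'}^{-1}V_j(\psi),\psi_0-\psi')=0$ for all $j$. The difference $\psi_0-\psi'$ ranges over a neighborhood of zero. So these equations imply the score equations exactly when $\Sigma_{\psi'}D_j(\psi')\in\mathcal V(\psi)$ for all $j$. This is (ii).

*(ii) implies (iv).* The point $\Pi_c(\psi)$ is where the integral plane through $\psi$ meets level $c$. The points $\psi$ and $\Pi_{c'}(\psi)$ lie on the same plane.

*(iv) implies (v).* With $c'=\Theta(\psi)$ we have $\Pi_{c'}(\psi+V_t(\psi))=\psi$. Hence $\Pi_0(\psi+V_t(\psi))=\Pi_0(\psi)$. Differentiate in $t$.

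*(v) implies (ii).* By Lemma 1, the fibers of $\Pi_0$ are pieces of $J$-dimensional planes. By (v), $\mathcal V$ is their tangent space. ∎

### A.3 Proof of Theorem 2

By Lemma 1, points near $\mathcal F$ can be written uniquely as $\psi=q+V_t(q)$ with $q\in\mathcal F$. Put
$$\bar V_j(\psi)=V_j(q),\qquad\omega_j=(\Sigma_\psi^{-1}\bar V_j,\,\cdot\,).$$

We claim that $\mathcal F$ is alignable exactly when the $\omega_j$ locally have the same span as the differentials of $J$ functions. An aligned functional with zero set $\mathcal F$ has the same space $\mathcal V$ as $\Theta$ on $\mathcal F$. By Theorem 1(ii), its space is constant along each plane $q+\mathcal V(q)$, so its differentials have the required span. Conversely, a functional with that span satisfies (A1), (A2) and Theorem 1(ii). It is locally constant on $\mathcal F$, because $\omega_j=d\Theta_j$ there. This proves the claim.

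By the Frobenius theorem, it remains to compute $d\omega_j$ on the common kernel, which is $\Sigma_\psi N$. For any vector field $W$, the form $\omega(l)=\int Wl/v(\psi)\,d\nu$ satisfies
$$d\omega(\Sigma_\psi f,\Sigma_\psi g)=\big(g,dW(\Sigma_\psi f)\big)-\big(f,dW(\Sigma_\psi g)\big),\tag{5}$$
because the terms containing $v'$ are symmetric and cancel. Taking $W=V_j$, for which $\omega=d\Theta_j$ is closed, shows that $B_j$ is symmetric.

Now take $W=\bar V_j$ and $f,g\in N$. Express the direction $\Sigma_\psi f$ in the coordinates $(q,t)$:
$$\Sigma_\psi f=\Sigma_qh+dV_t(\Sigma_qh)+V_{\dot t}(q),\qquad h\in N.$$
Pairing with elements of $N$ gives $\Gamma_tf=(I+B_t)h$. Therefore
$$\big(g,d\bar V_j(\Sigma_\psi f)\big)=\langle B_jh,g\rangle=\langle B_j(I+B_t)^{-1}\Gamma_tf,g\rangle.$$
So (5) vanishes exactly when this operator is symmetric. The operator is analytic in $t$, so symmetry for small $t$ at each $q$ gives symmetry on a full neighborhood. ∎

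### A.4 Proof of Corollary 1

The operators $B(I+tB)^{-1}$ and $\Gamma_t$ are symmetric. Their product is symmetric exactly when they commute, which happens exactly when $B$ commutes with $\Gamma_t$.

Under mean squared error, $\Gamma_t=I$.

For densities, $q+tV=q(1+tD)$, and elements of $N$ remain centered under this density. So $\Gamma_t=I+tT_D$, while $B=K+T_D$.

Under cross-entropy, $v(q+tV)=v(q)(1+tb_1-t^2b_2)$. So $\Gamma_t=I+tT_{b_1}-t^2T_{b_2}$. ∎

These commutation relations are continuous in $q$. It is therefore enough to verify alignability on a dense open subset of $\mathcal F$.

## B Proofs for log-likelihood

### B.1 Proof of Theorem 3: sufficiency

For a Loewner constraint, put
$$f=g_r(U)-g_r(u_0),\qquad\tau_a=\mu_a-g_r(u_0),\qquad e_a=\frac f{f-\tau_a},\qquad\theta_a=\frac{\sigma_a}{\tau_a}\,dr_a.$$
Equation (3) gives $df=\sum_ae_a\theta_a$. At $q\in\mathcal F$, with $r=r(q)$, we have $D=f$ and $\mathbb E_qf=\mathbb E_qe_a=0$.

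Write nearby densities as $\psi=q(1+tf)$, and define a functional $s(\psi)$ by
$$t=\frac1{g_r(u_0)-g_r(1/s)}.$$
The right side is smooth near $s=0$ and equals $-s+O(s^2)$. So $s$ is well defined and has zero set $\mathcal F$. At fixed $s$, the quantity $-1/t$ satisfies the same differential equation as $f$. Hence
$$dt=\sum_a\frac{t^2}{1+t\tau_a}\,\theta_a+\frac{\partial t}{\partial s}\,ds.$$

Differentiate the identity $\mathbb E_\psi\{f/(1+tf)\}=0$ to get
$$\int\frac f{1+tf}\,d\psi\,d\nu+\mathbb E_\psi\frac{df-f^2dt}{(1+tf)^2}=0.$$
The coefficient of $\theta_a$ in $df-f^2dt$ is
$$e_a-\frac{t^2f^2}{1+t\tau_a}=\frac{(1+tf)(e_a-tf)}{1+t\tau_a}.$$
Its contribution is $\mathbb E_q(e_a-tf)/(1+t\tau_a)=0$. The coefficient of $ds$ is nonzero.

So the gradient of $s$ is a nonzero multiple of $f/(1+tf)$. Its least favorable direction is then a multiple of $qf$, which is the direction of the segment $t\mapsto q(1+tf)$. By Theorem 1, $s$ is aligned. ∎

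### B.2 Proof of Theorem 3: necessity

*Step 1: a finite-dimensional family of gradients.* The rank of $K$ is bounded and lower semicontinuous, so it is locally constant on a dense open set. We work where it equals $m$.

Let $f$ be the centered gradient $D(q)$, rescaled so that a fixed continuous linear functional equals one on it. Rescaling multiplies $K$ and $T_D$ by the same scalar, so we may compute both from $f$. Write $T=T_f$.

For $h\in N$, differentiating $\mathbb E_qf=0$ in the direction $qh$ gives $\mathbb E_q\,df(qh)=0$. Hence $df(qh)-Kh$ is a multiple of $f$, and $q\mapsto f$ has constant rank $m$. Locally, then, $f=f_{r(q)}$ for a submersion $r:\mathcal F\to\mathbb R^m$.

The functions $f_r,\partial_1f_r,\dots,\partial_mf_r$ are linearly independent and have mean zero under $q$. Their span $E_r$ contains the range of $K$. If $m=0$, then $\mathcal F$ is a moment restriction and we are done.

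*Step 2: the eigenfunctions.* Choose versions such that $r\mapsto f_r(o)$ is $C^1$ for every $o$, by extending from rational $r$. The set on which a $C^1$ function vanishes and its gradient does not is Lebesgue-null. Apply this to $f_r(o)$ and to $f_r(o)-f_r(o')$, and use Fubini's theorem. For almost every $r$, each element of $E_r$ then has two properties:

- it vanishes almost everywhere on $\{f_r=0\}$;
- it is almost everywhere constant on each level set of $f_r$ of positive measure.

Since a submersion is open, the corresponding points are dense in $\mathcal F$. Fix one of them, $q_0$.

By Corollary 1, the symmetric operator $T$ preserves the range of $K$. Let $e$ be an eigenvector there, with eigenvalue $\tau$. Then $(f-\tau)e$ lies in $\operatorname{span}\{1,f\}$ and has mean zero, so
$$(f-\tau)e=\beta f\tag{6}$$
for a scalar $\beta$.

If $\beta=0$, then $e$ is a multiple of the indicator of $\{f=\tau\}$. If $\tau=0$, it is a multiple of the indicator of $\{f\ne0\}$. Both contradict $\mathbb E_qe=0$. Hence $(f-\tau)(e-\beta)=\beta\tau\ne0$. Since $e$ is bounded, $\tau$ lies outside the essential range of $f$, and $e$ is a multiple of $f/(f-\tau)$.

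The eigenvalues $\tau_1,\dots,\tau_m$ of $T$ on the range of $K$ are therefore simple, nonzero and outside the essential range of $f$. These properties persist near $q_0$, where the $\tau_a$ are smooth. By simplicity and commutation, each $e_a=f/(f-\tau_a)$ is also an eigenvector of $K$, with nonzero eigenvalue.

*Step 3: the motion of the eigenvalues.* Restrict everything to a smooth local section of $r$ through $q_0$. Then
$$df=\Omega(f),\qquad\Omega(w)=w\,\theta_0+\sum_a\frac w{w-\tau_a}\,\theta_a,$$
for one-forms $\theta_0,\dots,\theta_m$, of which $\theta_1,\dots,\theta_m$ are independent.

For a tangent direction $qh$ we have $Kh=\sum_a\theta_a(qh)e_a$. So, as a function of $h$, $\langle h,e_a\rangle$ is a multiple of $\theta_a(qh)$. Differentiating $\mathbb E_qe_a=0$ now shows that $\mathbb E_q\,de_a$ is a multiple of $\theta_a$. On the other hand,
$$de_a=\frac f{(f-\tau_a)^2}\Big\{d\tau_a-\tau_a\theta_0-\sum_b\frac{\tau_a}{f-\tau_b}\,\theta_b\Big\}.$$
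To take its expectation, use the identities
$$\frac{\tau_af}{(f-\tau_a)^2}=e_a^2-e_a,\qquad\frac f{(f-\tau_a)^2}\Big\{\frac1{f-\tau_b}-\frac1{\tau_a-\tau_b}\Big\}=\frac{e_b-e_a}{(\tau_a-\tau_b)^2}\quad(b\ne a).$$
The first has positive mean and the second has mean zero. It follows that
$$\Big\{d\tau_a-\tau_a\theta_0-\sum_{b\ne a}\frac{\tau_a}{\tau_a-\tau_b}\,\theta_b\Big\}\wedge\theta_a=0.\tag{7}$$

*Step 4: extension to complex values.* The equation $dw=\Omega(w)$ is completely integrable exactly when the two-form
$$Q(w)=d\Omega(w)+\Omega(w)\wedge\partial_w\Omega(w)$$
vanishes, where $d$ is taken at fixed $w$. This form is rational in $w$, vanishes at $0$, and is $O(w)$ at infinity. As in Gibbons and Tsarev (1996), we examine its poles.

Put $\rho_a=\tau_a\theta_a$ and $\Omega_a(w)=\Omega(w)-\rho_a/(w-\tau_a)$. The polar part of $Q$ at $\tau_a$ is
$$\frac{\{d\tau_a-\Omega_a(\tau_a)\}\wedge\rho_a}{(w-\tau_a)^2}+\frac{d\rho_a+2\rho_a\wedge\partial_w\Omega_a(\tau_a)}{w-\tau_a}.\tag{8}$$
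The double pole vanishes by (7). So $Q$ is a combination of $w$ and the functions $w/(w-\tau_a)$. But $Q(f)=d(df)=0$, and $f,e_1,\dots,e_m$ are linearly independent. Hence $Q\equiv0$.

The coefficient of $w$ at infinity gives $d\theta_0=0$. Rescaling $f$ once more,'which affects none of the preceding steps, we may assume $\theta_0=0$. The constant term at infinity then gives $\sum_a\theta_a=-d\xi$ for some function $\xi$.

The residue in (8) gives $\rho_a\wedge d\rho_a=0$. We may therefore choose new coordinates, still called $r$, in which $\rho_a=\sigma_a\,dr_a$ with $\sigma_a>0$. Set $\mu_a=\tau_a+\xi$. The substitution $g=w+\xi$ turns $dw=\Omega(w)$ into (3). So (3) is completely integrable, and both $f+\xi$ and $\xi$ solve it.

Place the origin of $r$ slightly below $r(q_0)$ in every coordinate, and let $g_r$ solve (3) with $g_0(w)=w$. With $U=f_0+\xi(0)$ and $u_0=\xi(0)$, uniqueness of solutions gives
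$$f_r=g_r(U)-g_r(u_0).$$
By Step 2, $u_0$ and the essential range of $U$ avoid the distinct points $\mu_a(0)$.

*Step 5: the arcs.* For $r$ in a small cube $(0,\delta)^m$, integrate (3) one coordinate at a time. Each stage is a Loewner evolution. So $g_r^{-1}$ maps $\mathbb H$ conformally onto $\mathbb H$ minus $m$ arcs, and the stage for $r_a$ removes an arc within $O(\sqrt\delta)$ of $\mu_a(0)$. These arcs are disjoint for small $\delta$.

By integrability, $g_r^{-1}$ does not depend on the order of the stages near infinity, and hence nowhere in $\mathbb H$. Taking $r_a$ first shows that the arc near $\mu_a(0)$ is $\gamma_a(0,r_a]$ for a fixed curve $\gamma_a$. Thus $\{g_r\}$ is a Loewner family.

*Step 6: the constraint.* By Step 1, on $\mathcal F$ we have $\mathbb E_qf_r=0$ and $\mathbb E_q\partial_af_r=0$ at $r=r(q)$. Differentiating the latter in the direction $qh$ gives
$$\langle h,\partial_af_r\rangle+\sum_b\mathbb E_q(\partial_a\partial_bf_r)\,dr_b(qh)=0.$$
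The vector of first terms ranges over $\mathbb R^m$ as $h$ ranges over $N$. So the critical point is nondegenerate. Near $q_0$, equation (4) therefore defines a smooth hypersurface that contains $\mathcal F$, and the two coincide. ∎

### B.3 Proof of Corollary 3

If $K$ commuted with $T_D$, the range of $K$ would contain a bounded eigenvector $e$ of $T_D$, satisfying (6) with $f=D$. Since $D$ has no atoms and $\mathbb E_qe=0$, we have $\beta\tau\ne0$. As in Step 2, $\tau$ then lies outside the support of $D$. But $\tau=\mathbb E_q(De^2)/\mathbb E_qe^2$ lies in that interval, a contradiction. ∎

## C Proofs for cross-entropy

### C.1 Proof of Theorem 4

*Step 1: generic points.* Call $q$ *generic* if $z\mapsto v(q(z))$ is injective off a null set. We show that generic points are dense in $\mathcal F$.

Given $q_0\in\mathcal F$, take a finite partition into at least three cells of positive measure, on each of which $q_0$ is nearly constant and $D(q_0)$ has one sign. Among step functions $(s_i)$ near $q_0$, the set $\mathcal F$ is a nonempty hypersurface whose normal has no zero coordinate. It is thus transversal to all the hyperplanes $s_i=s_j$ $(i\neq j)$ and $s_i+s_j=1$.

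Pick a point of $\mathcal F$ off these hyperplanes. Add a small multiple of a Borel injection of the covariate space into $[0,1]$, and restore the constraint with a small step function. The result is generic.

In Steps 2 and 3, assume that $\mathcal F$ is alignable.

*Step 2: the open set where $1,b_1,b_2$ are linearly independent.* All our operators extend boundedly to the $L^2$ closure $\bar N$ of $N$, as in Appendix A.1. Let $n_i$ be the projection of $b_iD$ onto $N$. Since $D$ does not vanish, $n_1$ and $n_2$ are independent.

From $T_bh=bh-D\langle bh,D\rangle/\langle D,D\rangle$ we obtain
$$(T_{b_1}T_{b_2}-T_{b_2}T_{b_1})h=\frac{\langle h,n_1\rangle n_2-\langle h,n_2\rangle n_1}{\langle D,D\rangle}.$$
The range of this commutator is the plane spanned by $n_1$ and $n_2$, where it acts as a nonzero multiple of a quarter turn. The symmetric operator $B$ commutes with it, so $B$ equals a scalar $\beta$ on that plane.

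The eigenspace $E=\ker(B-\beta I)\subset\bar N$ contains $n_1,n_2$ and is invariant under $T_{b_1}$ and $T_{b_2}$. Hence $E\oplus\mathbb RD$ is invariant under multiplication by $b_1$ and $b_2$. It therefore contains $D$ times every polynomial in $(b_1,b_2)$.

Now $v(q)=b_2/(b_1^2+4b_2)$. At a generic point, $(b_1,b_2)$ is thus injective and generates the Borel sets up to null sets. The polynomials are then dense in $L^2$, so $E=\bar N$. By continuity, $B$ is scalar wherever $1,b_1,b_2$ are independent.

We finish with the classical argument for umbilical hypersurfaces. On this part of $\mathcal F$ we have $dV=\beta\,dq+\chi V$ for a one-form $\chi$. Exterior differentiation gives
$$(d\beta-\beta\chi)\wedge dq+V\,d\chi=0.$$
Since $V$ is transversal to $\mathcal F$ and $\dim\mathcal F\ge2$, we get $d\chi=0$ and $d\beta=\beta\chi$. After rescaling $V$, we have $\chi=0$ and $\beta$ constant. So $V$ is proportional to $a-cq$ for a fixed function $a$ and constant $c$. The functional in (a) has gradient $(a-cq)/v(q)$, so it is locally constant on $\mathcal F$.

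*Step 3: an open set where $1,b_1,b_2$ are linearly dependent.* If they spanned only one dimension, $v(q)$ would be constant. So they span exactly two dimensions on a dense open subset. With $u=1-2q$, multiplying their relation by $v(q)$ gives
$$k_0(1-u^2)+k_1uV+k_2V^2=0,$$
where the scalars $k_i$ are locally smooth in $q$ and not all zero.

If $k_0=0$ on an open set, then $V$ is proportional to $u$ there, which is case (a). Where $k_0\ne0$, completing the square gives
$$(u-t'V)^2+\varepsilon'V^2=1$$
for smooth scalars $t'$ and $\varepsilon'$. If $\varepsilon'=0$ on an open set, then $u-t'V$ takes the values $\pm1$ and is locally constant in $q$. This is again case (a).

Where $\varepsilon'\ne0$, put $\varepsilon=\operatorname{sign}\varepsilon'$, $S=|\varepsilon'|^{1/2}V$ and $C=u-t'V$. Then $u=C+tS$ for a smooth scalar $t$, and $C^2+\varepsilon S^2=1$. So $(C,S)$ has the form given in (b), with $dS=C\,d\alpha$ and $dC=-\varepsilon S\,d\alpha$. It remains to prove the two integral conditions.

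Parametrize a neighborhood of $\mathcal F$ by $(q,s)$, through $u=1-2\psi=C+sS$. Then
$$1-u^2=SH,\qquad H=(\varepsilon-s^2)S-2sC.$$
The form $\omega$ of Appendix A.3 is therefore a nonvanishing multiple of $\int(du/H)\,d\nu$. Direct differentiation gives
$$(\varepsilon+s^2)\,du=H\,ds-s\,dH-\varepsilon H\,d\alpha.$$
With $M=\int\log|H|\,d\nu$ and $\bar\alpha=\int\alpha\,d\nu$, this yields
$$(\varepsilon+s^2)\int\frac{du}H\,d\nu=ds-s\,dM-\varepsilon\,d\bar\alpha.\tag{9}$$
The condition $\omega\wedge d\omega=0$ now gives $d\bar\alpha\wedge ds\wedge dM=0$.

Suppose that $d\bar\alpha\ne0$ at a generic $q$. Then, for every $s$ in an interval, the differential of $M$ at fixed $s$ is a multiple of $d\bar\alpha$. That differential is $\int\phi_s\,d\alpha\,d\nu$, where
$$\phi_s=\frac{(\varepsilon-s^2)C+2\varepsilon sS}{(\varepsilon-s^2)S-2sC}.$$

On $\mathcal F$ we have $du=(tC-\varepsilon S)\,d\alpha+S\,dt$, and the range of $du$ has codimension one. So multiplication by $tC-\varepsilon S$ has range of finite codimension. As $\nu$ is atomless, it is invertible. The range of $d\alpha$ therefore has finite codimension, and the functions $\phi_s$ must span a finite-dimensional space.

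But $\phi_s$ is a Möbius function of $C/S$ with determinant $(\varepsilon+s^2)^2$, and its pole takes infinitely many values as $s$ varies. Moreover, $C/S$ determines $v(q)$, so its law has no atoms. Infinitely many of the $\phi_s$ are thus linearly independent, a contradiction.

Hence $\bar\alpha$ is locally constant. Since $\omega$ vanishes along $\mathcal F$, equation (9) gives $dt=t\,dM$ there. This is the last condition in (b). The open sets treated in Steps 2 and 3 have dense union, so necessity is proved.

*Step 4: sufficiency.* The functional in (a) has $V=a-c\psi$. Its integral curves are straight, so it is aligned by Theorem 1.

In case (b), let $\varepsilon=1$ for the trigonometric pair and $\varepsilon=-1$ for the hyperbolic pair. Identity (9) shows that $\int(du/H)\,d\nu$ vanishes along $\mathcal F$ wherever $\varepsilon+t^2\ne0$. On an open set where $\varepsilon+t^2=0$, we have $du/H=-d\alpha/2$, so it vanishes there too. By continuity it vanishes along all of $\mathcal F$, and hence $V$ is proportional to $S$.

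We may therefore use the coordinates $(q,s)$ of Step 3. The right side of (9) equals $e^M\,d(se^{-M})$. So $\omega\wedge d\omega=0$ wherever $\varepsilon+s^2\ne0$, and everywhere by continuity. By Appendix A.3, $\mathcal F$ is alignable. ∎

### C.2 Proof of Corollary 2

For the linear constraint, $B=T_{\kappa(1-2q)}$. For the logarithmic one, $B=T_{-\kappa}$. On an atomless space, $T_b$ is scalar only if $b$ is constant, because a nonzero multiplication operator has infinite rank. By Step 2 above, it suffices to find, arbitrarily near any $q_0\in\mathcal F$, a point at which this multiplier is nonconstant and $1,b_1,b_2$ are independent.

Take a point $(\kappa_1,s_1)$ in the support of the law of $(\kappa,q_0)$, and three distinct values close to $s_1$. Assign these values to $q$ on three disjoint sets of very small positive measure, on which $(\kappa,q_0)$ is very close to $(\kappa_1,s_1)$. The constraint can be restored by an arbitrarily small further change.

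In the linear case, the functions $1$, $\kappa_1(1-2s)$ and $\kappa_1^2s(1-s)$ are independent on any three values of $s$, and the second is nonconstant. Both properties survive small perturbations.

In the logarithmic case, do the same at a second support point, with $\kappa_2\ne\kappa_1$. A linear relation at the six limiting points would read
$$k_0s+k_1\kappa_i(1-2s)+k_2\kappa_i^2(1-s)=0,\qquad i=1,2.$$
The left side is affine in $s$, so it vanishes identically. Setting $s=0$ gives $k_1=-k_2\kappa_i$ for both $i$. Hence $k_1=k_2=0$, and then $k_0=0$. This independence also survives small perturbations. ∎
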